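# The Price of Pooling Feedback in Multi-Play Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play combinatorial semi-bandit (MP-CSB) problem, a player makes at most $M$ pulls per round, up to $n_i$ of them on arm $i$, and every pull returns a loss. The best-of-both-worlds algorithm proposed for this problem pools these losses into one average per arm. We determine what pooling costs when the player keeps $q$ linear summaries per arm, designed freely before the game. For fixed $q$ and long horizons $T$, the optimal worst-case adversarial regret has order
$$\sqrt{MT\sum\nolimits_i n_i^{\,1+1/(2^q-1)}}.$$
The upper bound holds for every action set. The lower bound holds for every choice of summaries, already in optimal transport with $n$ trucks per supplier. Hence $(1+o(1))\log_2\log_2 n$ summaries are necessary and sufficient to match unpooled feedback. The stochastic regret of best-of-both-worlds algorithms follows a different law: its optimal coefficient of $\log T$ carries the factor $n^{1/q}$. In particular, no algorithm based on averages can have all the guarantees previously stated for MP-CSB.

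## 1 Introduction

Combinatorial semi-bandits model repeated decisions that consist of several components, each revealing its own loss. Nakamura, Kuroki and Chen (2025) extended the model to integer actions, so that a transport plan can send many trucks along one route and receive a loss from each truck.

There are two obvious ways to use this feedback. The *duplicating technique* treats every truck as a separate arm. It gives adversarial regret $O(\sqrt{MT\sum_i n_i})$, but it handles a very large number of observations. Their GenLBINFV algorithm instead keeps only the average loss on each route. Its stated adversarial bound has $\sum_i n_i^2$ in place of $\sum_i n_i$. It is natural to ask whether the square is needed, and what lies between the two extremes.

In this paper, we answer both questions. Write
$$\gamma_q=1+\frac1{2^q-1}.$$
First, we show that with $q$ linear summaries per arm, the optimal exponent of $n_i$ is $\gamma_q$. The square is necessary for averages, and further summaries lower the exponent to $4/3, 8/7, 16/15,\dots$. For $n=10^{10}$, the resulting overhead $n^{(\gamma_q-1)/2}$ is about $10^5$, $46$, $5$ and $2$ for $q=1,2,3,4$.

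Second, we consider best-of-both-worlds (BOBW) algorithms, which must also have logarithmic regret on stochastic losses. Their optimal overhead is $n^{1/q}$. Table 1 collects the results.

**Table 1.** For fixed $q$, the last three rows are upper bounds for all action sets, matched up to constants in Theorems 3.1 and 4.1. Gap-independent terms are omitted from the last column.

| Reference | Feedback per arm | Adversarial regret | Stochastic coefficient of $\log T$ (BOBW) |
|---|---|---|---|
| Duplication with Audibert et al. (2014) | all losses | $\sqrt{MT\sum_i n_i}$ | – |
| GenLBINFV, as stated | average | $\sqrt{MT\log T\sum_i n_i^2}$ | $\sum_i M\sigma_i^2/\Delta_i$ (see Section 4) |
| **This paper** | 1 summary | $\sqrt{MT\sum_i n_i^2}$ | $\sum_i n_iM\sigma_i^2/\Delta_i$ |
| **This paper** | 2 summaries | $\sqrt{MT\sum_i n_i^{4/3}}$ | $\sum_i n_i^{1/2}M\sigma_i^2/\Delta_i$ |
| **This paper** | $q$ summaries | $\sqrt{MT\sum_i n_i^{\gamma_q}}$ | $\sum_i n_i^{1/q}M\sigma_i^2/\Delta_i$ |

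## 2 Preliminaries

This section defines pooled feedback, the loss regimes and two standard action sets. It then reviews related work and delimits our optimality claims.

### 2.1 MP-CSB with Pooled Feedback

There are $d$ arms and a finite action set $\mathcal A\subset\mathbb Z_{\ge0}^d$. Put $n_i=\max_{a\in\mathcal A}a_i\ge1$ and $M=\max_{a\in\mathcal A}\|a\|_1$. In round $t$, the environment assigns a loss $L_{i,j}(t)\in[0,1]$ to each *slot* $j\in[n_i]$ of each arm $i$. Action $a$ costs $\sum_i\sum_{j\le a_i}L_{i,j}(t)$, and we call $a_i$ the *level* of arm $i$. Let $L^*$ be the smallest expected cumulative loss of a fixed action. The regret $R_T$ is the player's expected cumulative loss minus $L^*$.

**Definition.** A *$q$-pooled algorithm* fixes, before the game, a matrix $H_{i,k}\in\mathbb R^{q\times k}$ for every arm $i$ and level $k\in[n_i]$. When it plays arm $i$ at level $k\ge1$, its only feedback from that arm is
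$$H_{i,k}\,(L_{i,1}(t),\dots,L_{i,k}(t))^\top .$$

The matrices may depend on $\mathcal A$, and computation and memory are unrestricted. GenLBINFV is 1-pooled, because its estimates, predictions and regularization parameters use the losses only through their averages.

### 2.2 Considered Regimes

In the *adversarial regime*, the losses are arbitrary and may depend on past actions. As in Nakamura et al. (2025), different slots of an arm may behave differently. We write $R_q^*(\mathcal A,T)$ for the infimum of the worst-case regret over $q$-pooled algorithms. Here the matrices may also depend on $T$.

In the *stochastic regime*, all losses are independent, and those of arm $i$ share a distribution with variance $\sigma_i^2$. We assume a unique optimal action $a^*$. Let $\Delta_i$ be the smallest gap of a suboptimal action with $a_i\ge1$, or $\infty$ if there is none.

### 2.3 Typical Action Sets

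Both sets below have $n_i=n$ for all $i$, and every action makes exactly $M=Kn$ pulls.

**Optimal transport.** There are $K\ge2$ suppliers and $K$ demanders, each with $n$ units. The actions are the nonnegative integer $K\times K$ matrices whose row and column sums all equal $n$. Thus $d=K^2$.

**Allocation.** For $1\le K\le d/2$, the actions are all $a\in\{0,\dots,n\}^d$ with $\sum_i a_i=Kn$.

### 2.4 Related Works

The closest work is Nakamura et al. (2025). Their adversarial lower bound, of order $\sqrt{MT\sum_i n_i}$, is taken from Audibert, Bubeck and Lugosi (2014) and does not account for pooling. Other feedback models for binary actions are studied by Wen (2025) and by Cesa-Bianchi and Papini (2026).

Once the matrices are fixed, our problem is a linear partial monitoring game (Lin et al., 2014; Kirschner, Lattimore and Krause, 2020). That literature studies given feedback maps. We optimize over the maps, so our lower bounds must defeat all of them.

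Several ingredients are borrowed. For averages, our construction adapts the hidden bumps of Kleinberg (2004). Noise shared across coordinates is used by Cohen, Hazan and Koren (2017). For general $q$, we combine a subspace version of the sunflower argument of Erdős and Rado (1960) with standard arguments about widths (Pinkus, 1985). The stochastic lower bound uses the change of measure of Lai and Robbins (1985).

Our algorithms run the methods of Audibert et al. (2014) and Tsuchiya, Ito and Honda (2023) on decompositions of prefixes in the spirit of Fenwick (1994). Multiscale loss estimates also appear in Cesa-Bianchi et al. (2017). Exponents involving $2^{-q}$ occur in batched bandits (Perchet et al., 2016; Gao et al., 2019), where $q$ limits adaptivity. Our player may adapt in every round.

### 2.5 Discussion on the Optimality

The exponents of $n$ are exact for every fixed $q$, but the upper and lower bounds differ by powers of $q$. The general lower bounds concern large $T$, with no explicit threshold. For averages, Theorem 3.2 covers every horizon.

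We do not treat nonlinear summaries, or matrices redrawn during the game. The two upper bounds are attained by different algorithms, and we make no claim about running time. Throughout, $c>0$ denotes a universal constant.

## 3 Pooling in the Adversarial Regime

In this section, we give the lower bounds and then an algorithm with the matching exponent.

**Lower Bounds.** Our main result applies to arbitrary real matrices.

**Theorem 3.1.** *For all $n,q\ge1$ and either action set of Section 2.3,*
$$\liminf_{T\to\infty}\frac{R_q^*(\mathcal A,T)}{\sqrt T}\ \ge\ c\sqrt{Md\,\max\{n,\ n^{\gamma_q}/q\}}.$$

The proof maintains a subspace of measurements that different levels may share. If its dimension is about $D$, the adversary can create noise of size about $n/D$ that this subspace does not detect. If $D'$ levels have independent summaries modulo the subspace, they act as separate bandit arms and force regret of order $(n/D)\sqrt{D'T}$. Adding the summaries of a maximal such family to the subspace uses up one dimension at every remaining level. This can happen only $q$ times, and balancing the $q$ bounds gives $\gamma_q$.

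For averages, the cost appears at short horizons too.

**Theorem 3.2.** *Let $n\ge4$ and $T\ge1$, and take either action set of Section 2.3. Every algorithm that observes only the average loss of each played arm has worst-case regret at least*
$$c\min\Big\{MT,\ \ M(d/K)^{1/3}T^{2/3},\ \ \sqrt{MTdn^2}\Big\}.$$

Theorem 4.2 of Nakamura et al. (2025) states the bound $O(\sqrt{Z\log T\sum_i n_i^2})$, where $Z$ may be $L^*$ or a quadratic variation $Q_2\le dT$. Since $L^*\le MT$, our theorem shows that the first choice is optimal for averages up to the logarithm. The second choice is unattainable. For $d=2$, $K=1$ and $T=n^3$, it would give $O(n^{5/2}\sqrt{\log n})$, whereas the regret is $\Omega(n^3)$. The analysis there treats the loss as linear in the action, which fails when the slots of an arm have different means.

**Algorithm.** Suppose level $k$ has $p$ binary digits, so that $2^{p-1}\le k<2^p$. For $s=0,\dots,q$, define
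$$\lambda_s=\min\{p,\ \omega(2^s-1)+s\},\qquad \omega=\lceil p/(2^q-1)\rceil. \tag{1}$$
Let $k^{(s)}$ be $k$ with all but its leading $\lambda_s$ digits set to zero. Then $k^{(0)}=0$ and $k^{(q)}=k$. Summary $s$ is the sum of the losses in the slots $(k^{(s-1)},k^{(s)}]$. For example, with $q=2$ and $k=45$, we sum slots 1–40 and slots 41–45.

Each nonempty interval used by some action is a *block*, indexed by $e=(i,p,s,k^{(s)})$. Let $r_e$ be its length and $y_e(t)\in[0,r_e]$ its total loss. Let $\phi(a)$ be the indicator vector of the blocks of $a$. Action $a$ then costs $\langle\phi(a),y(t)\rangle$.

Put $\mathcal X=\operatorname{conv}\phi(\mathcal A)$, $\psi(x)=-2\sum_e r_e\sqrt{x_e}$ and $\eta=\sqrt{2/T}$.

> **Algorithm 1.** In each round $t$:
> 1. Let $x(t)$ minimize $\eta\sum_{t'<t}\langle\hat y(t'),x\rangle+\psi(x)$ over $\mathcal X$.
> 2. Play a random $a(t)$ such that $\phi(a(t))$ has conditional mean $x(t)$.
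> 3. Set $\hat y_e(t)=\phi_e(a(t))\,y_e(t)/x_e(t)$ for every block $e$.

**Regret Analysis.**

**Theorem 3.3.** *For every action set and all $q,T\ge1$, Algorithm 1 is $q$-pooled, and its adversarial regret satisfies*
$$R_T\le80\sqrt{MT\sum\nolimits_i n_i^{\gamma_q}}.$$

If $2^q-1\ge\log_2 n$, then $n^{\gamma_q}\le2n$, and we recover the rate of the duplicating technique. Conversely, by Theorem 3.1 that rate requires $n^{1/(2^q-1)}=O(q)$. This forces $q\ge(1-o(1))\log_2\log_2 n$.

## 4 Pooling in Best-of-Both-Worlds Algorithms

In this section, we bound the stochastic regret of pooled algorithms that also withstand an adversary.

**Technical Assumption.** The matrices $H_{i,k}$ are now the same for all horizons. The rest of the algorithm may depend on $T$.

**Lower Bound.**

**Theorem 4.1.** *For all $n,d_0\ge1$, there is an action set with $M=n+1$ and the following property. Take any $q$-pooled algorithm with adversarial regret $O(T^\alpha)$, where $0<\alpha<1$. For every sufficiently small $\Delta>0$, there is a stochastic instance on which*
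$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ \ge\ \frac{c(1-\alpha)}{q^2}\sum_{i=1}^{d_0}n^{1/q}\,\frac{M\sigma_i^2}{\Delta_i}.$$
*Arms $1,\dots,d_0$ are exactly the arms of positive variance. They have $n_i=n$, $a_i^*=0$ and $\Delta_i=\Delta$.*

Theorem 4.1 of Nakamura et al. (2025) states a coefficient of at most $O(\sum_i M\sigma_i^2/\Delta_i)$. For $q=1$, our lower bound is larger by a factor of order $n$. Gap-independent terms cannot absorb this difference, because $\Delta$ is arbitrarily small. So no 1-pooled algorithm combines that coefficient with $\tilde O(\sqrt T)$ adversarial regret.

**Algorithm.** We build blocks as in Section 3, replacing (1) by
$$\lambda_s=\min\{p,\ s\lceil p/q\rceil\}. \tag{2}$$
We represent block $e=(i,p,s,\cdot)$ by $2^p$ binary arms, each with loss $y_e(t)/2^p$. We pad the actions to a common size with zero-loss arms. We then run LBINFV (Tsuchiya et al., 2023) on this binary problem.

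**Regret Analysis.**

**Theorem 4.2.** *Let $W=\sum_i n_i^2$. On every action set, this $q$-pooled algorithm has adversarial regret $O(\sqrt{WL^*\log T}+W\log T+W^2)$. In the stochastic regime,*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}=O\Big(q^3\sum_{i=1}^d n_i^{1/q}\,\frac{M\sigma_i^2}{\Delta_i}+W\Big).$$

Thus the $L^*$ rate stated for GenLBINFV can be attained from averages, by a different algorithm. The two theorems also show that the number of summaries needed to reduce the stochastic overhead to $\operatorname{polylog}(n)$ is $\Theta(\log n/\log\log n)$.

## 5 Conclusion

We identified the cost of reducing each arm's feedback to $q$ fixed linear summaries. For fixed $q$, adversarial regret grows by the factor $n^{1/(2^{q+1}-2)}$, and the stochastic regret of BOBW algorithms carries the factor $n^{1/q}$. Sums over consecutive slots attain both exponents, and no other linear summaries improve them. The remaining powers of $q$, and short horizons for $q\ge2$, are open.

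## Appendix A. Preparatory Lemmas

### A.1 Notations

Consider one arm with $n$ slots. Let $u_k\in\mathbb R^n$ be the indicator of the first $k$ slots, with $u_0=0$. Let $A_0=\{k\in\mathbb Z:n/2<k\le n\}$. For $k\in A_0$, let $V_k\subseteq\mathbb R^n$ be a subspace of dimension at most $q$. It plays the role of the row space of $H_{i,k}$, padded with zeros.

A *hidden family* is a nonempty set $S\subseteq A_0$ with vectors $(w_k)_{k\in S}$ such that, for $k,l\in S$,
$$\langle w_k,u_l\rangle=\mathbf 1[k=l],\qquad w_k\perp V_l\ \text{ if }l\ne k.$$
Shifting the losses along $w_k$ changes the cost of level $k$. It changes neither the cost nor the feedback of any other level in $S$.

### A.2 Existence of Hidden Families

**Lemma A.1.** *Let $C$ be a subspace and let $\emptyset\ne A\subseteq A_0$. Suppose that each $k\in A$ satisfies $u_k\in V_k$ and has a vector $z_k\in C^\perp$ with $\langle z_k,u_k\rangle=1$. Then there exist*

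- *a hidden family with $S\subseteq A$ and $w_k-z_k\perp V_k$ for all $k\in S$;*
- *a subspace $C'\supseteq C$ with $\dim C'\le\dim C+q|S|$ and $\dim(V_k\cap C')>\dim(V_k\cap C)$ for all $k\in A$.*

*Proof.* The quotients $\bar V_k=(V_k+C)/C$ are nonzero, since $u_k\notin C$. Choose a maximal $S\subseteq A$ for which $\sum_{k\in S}\bar V_k$ is a direct sum. Set $C'=C+\sum_{k\in S}V_k$.

For $k\in S$, we have $u_k\in(V_k\cap C')\setminus C$. For $k\in A\setminus S$, maximality gives a nonzero element of $\bar V_k\cap(C'/C)$, and hence a vector in $(V_k\cap C')\setminus C$. This proves the second item.

Since $z_k\perp C$, it defines a linear functional on $\bar V_k$. Extend this functional by zero on the other summands of $C'/C$, pull it back to $C'$, and represent it by a vector $w_k$. Then $w_k-z_k\perp V_k$, and $w_k\perp V_l$ for $l\in S\setminus\{k\}$. Because $u_l\in V_l$, the family is hidden. ∎

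**Lemma A.2.** *For any subspaces $(V_k)$ of dimension at most $q$, the following hold.*

*(a) There are a hidden family, $h>0$, $z\in[-1,1]^n$ and scalars $|\beta_k|\le1/h$ such that $w_k-\beta_kz\perp V_k$ for all $k\in S$, and*
$$h^2|S|\ge\max\{n^2,\ 2^{-21}n^{1+\gamma_q}/q\}.$$

*(b) There are a hidden family, $h>0$ and vectors $z_k$ with $\|z_k\|_2\le1/h$ such that $w_k-z_k\perp V_k$ for all $k\in S$, and*
$$h^2|S|\ge n^{1+1/q}/(1032q^2).$$

*Proof.* If $u_k\notin V_k$ for some $k\in A_0$, take $S=\{k\}$ and $w_k\perp V_k$ with $\langle w_k,u_k\rangle=1$. Both claims then hold with $\beta_k=0$, $z_k=0$ and $h$ as large as desired. So assume that $u_k\in V_k$ for all $k\in A_0$.

Start from $C_0=\{0\}$, and write $D_s=1+\dim C_s$. Stage $s$ selects $A_s\subseteq A_{s-1}$ and applies Lemma A.1 to $(C_{s-1},A_s)$. This yields a hidden family and a subspace $C_s$. After $q$ stages, $V_k\subseteq C_q$ for all $k\in A_q$. The vectors $u_k$ are linearly independent, so completing $q$ stages implies
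$$|A_q|<D_q. \tag{3}$$

**Part (a): one stage.** Run stage $s$ if $|A_{s-1}|\ge8D$, where $D=D_{s-1}$. Put
$$b=\lfloor|A_{s-1}|/(8D)\rfloor\ge|A_{s-1}|/(16D).$$
Divide the $8Db$ smallest elements of $A_{s-1}$ into $2D$ consecutive groups of size $4b$. Let $\chi_j\in\mathbb R^n$ equal $+1$ on the first half of group $j$, $-1$ on its second half, and $0$ elsewhere. If $k$ is the $r$-th element of group $j$, then
$$\langle\chi_j,u_k\rangle=\min\{r,4b-r\},\qquad\langle\chi_{j'},u_k\rangle=0\quad(j'\ne j).$$

The polytope $\{\mu\in[-1,1]^{2D}:\sum_j\mu_j\chi_j\perp C_{s-1}\}$ contains $0$ and is cut out of the cube by $D-1$ equations. Any vertex $\mu$ therefore has more than $D$ coordinates equal to $\pm1$. Fix a vertex and set $z=\sum_j\mu_j\chi_j\in[-1,1]^n$.

Let $A_s$ consist of the elements of rank $b,\dots,3b$ in the groups with $|\mu_j|=1$. Then $|A_s|\ge2bD\ge|A_{s-1}|/8$, and $|\langle z,u_k\rangle|\ge b$ on $A_s$. Apply Lemma A.1 with $z_k=\beta_kz$, where $\beta_k=1/\langle z,u_k\rangle$, and take $h=b$. By induction,
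$$|A_s|\ge\frac n{2\cdot8^s},\qquad h\ge\frac n{4\cdot8^sD_{s-1}}.$$

**Part (a): the recursion.** The choice $S=\{n\}$, $z=u_n$, $w_n=u_n/n$, $\beta_n=1/n$ and $h=n$ is always available. Let $\Gamma\ge1$ be the largest value of $h^2|S|/n^2$ among this choice and the stages that were run. At stage $s$ we have $|S|\le16\cdot64^s\Gamma D_{s-1}^2$, so
$$D_s\le17\cdot64^sq\Gamma D_{s-1}^2.$$
Put $X_s=64^sD_s$ and $G=17\cdot64^2q\Gamma$. Then $X_0=1$ and $X_s\le GX_{s-1}^2$, which gives $X_s\le G^{2^s-1}$.

By (3), the process stops at some $s\le q$ with $|A_s|<8D_s$. At that point $n<16X_s\le16G^{2^q-1}$. Hence $G\ge n^{\gamma_q-1}/16$, and $\Gamma\ge2^{-21}n^{\gamma_q-1}/q$.

**Part (b): one stage.** Let $b\ge1$ be an integer, $C$ a subspace and $D=1+\dim C$. We claim that fewer than $2bD$ levels $k\in[n]$ satisfy $\operatorname{dist}(u_k,C)^2\le b/8$.

Suppose otherwise. Let $k_j$ be the $(jb)$-th smallest such level for $j=1,\dots,2D$, and let $k_0=0$. The vectors $u_{k_j}-u_{k_{j-1}}$ are orthogonal. Each has squared norm at least $b$ and squared distance at most $b/2$ from $C$. After normalization, their projections on $C$ have total squared norm at least $D$. For an orthonormal system this total is at most $\dim C$, a contradiction.

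Run stage $s\le q$ if $8qD_{s-1}\le n$. Take $b=\lfloor n/(8qD_{s-1})\rfloor$ and
$$h^2=b/8\ge n/(128qD_{s-1}).$$
Obtain $A_s$ by deleting the levels with $\operatorname{dist}(u_k,C_{s-1})\le h$. By the claim, each stage deletes fewer than $n/(4q)$ levels, so $|A_s|>n/4$. Let $\tilde u_k$ be the projection of $u_k$ on $C_{s-1}^\perp$. Apply Lemma A.1 with $z_k=\tilde u_k/\|\tilde u_k\|_2^2$, whose norm is at most $1/h$.

**Part (b): the recursion.** The choice $S=\{n\}$, $w_n=z_n=u_n/n$ and $h^2=n$ is always available. Let $\Gamma\ge1$ be the largest value of $h^2|S|/n$ among this choice and the stages. Then $|S|\le128q\Gamma D_{s-1}$ at stage $s$, so $D_s\le129q^2\Gamma D_{s-1}$.

Either the process stops early, or (3) gives $D_q>n/4$. In both cases, some $s\le q$ satisfies
$$n<8qD_s\le8q(129q^2\Gamma)^q.$$
Since $8q\le8^q$, we obtain $\Gamma\ge n^{1/q}/(1032q^2)$. ∎

### A.3 Bounded Noise

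The next lemma moves the mean of a bounded random vector without moving its support.

**Lemma A.3.** *For every $\nu\ge1$, there are distributions $F_v$ on $[-1,1]^\nu$, defined for all sufficiently small $v\in\mathbb R^\nu$, with the following properties. The coordinates under $F_0$ are i.i.d. with positive variance. The mean of $F_v$ is $-v$. If $\Pi$ is linear and $v,v'$ are sufficiently small with $\Pi v=\Pi v'$, then the image distributions satisfy*
$$\mathrm{KL}(\Pi F_0\,\|\,\Pi F_v)\le40\|v'\|_2^2.$$
*The required smallness depends only on $\nu$.*

*Proof.* On $[-1,1]$, define the densities
$$g_1(x)=\cos^2(\pi x/2),\qquad f_1=\Big(1-\frac1{2\nu}\Big)g_1+\frac1{4\nu}.$$
Let $g$ and $f$ be their $\nu$-fold products. Then $f\ge g/2$, and $f$ is bounded away from zero on the cube. Extended by zero, $g$ is continuously differentiable.

Put $f_v=f+\langle v,\nabla g\rangle$. For small $v$, we have $f_v\ge f/2\ge g/4$. Integration by parts shows that $f_v$ has mass one and mean $-v$. Let $F_v$ be its distribution.

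For bounded measurable $\varphi$, the integral $\int\varphi(\Pi x)\,g(x+\tau(v-v'))\,dx$ does not depend on $\tau$. Differentiating at $\tau=0$ gives $\Pi F_v=\Pi F_{v'}$. Data processing and $\mathrm{KL}\le\chi^2$ now yield
$$\mathrm{KL}(\Pi F_0\|\Pi F_v)\le\int\frac{\langle v',\nabla g\rangle^2}{f_{v'}}\le4\int\frac{\langle v',\nabla g\rangle^2}{g}=4\pi^2\|v'\|_2^2.$$
The equality uses $\int g_1'=0$ and $\int(g_1')^2/g_1=\pi^2$. ∎

## Appendix B. Proofs of Theorems in Section 3

### B.1 Common Analysis for the Lower Bounds

Choose a set $U$ of *test arms* and a probability $\theta$ as follows.

- For allocation, let $U=[d-K]$ and $\theta=K/(4|U|)$.
- For transport, let $K'=\lfloor K/2\rfloor$, $U=[K']^2$ and $\theta=1/(4K')$.

In both cases,
$$\theta\le1/4,\qquad|U|\ge d/9,\qquad\theta|U|\ge K/12.$$

Each test arm $i$ will have a nonempty set $S_i\subseteq A_0$. Independently for $i\in U$, let $\kappa_i=0$ with probability $1-\theta$. Otherwise, draw $\kappa_i$ uniformly from $S_i$ and call arm $i$ *planted*.

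**The comparator.** We keep some planted arms and construct an action $a^\kappa$. It plays each kept arm $i$ at level $\kappa_i$ and every other test arm at level $0$.

For allocation, keep all planted arms if there are at most $K$ of them, and none otherwise. Put the remaining pulls on the $K$ arms outside $U$.

For transport, keep a planted edge if no other planted edge shares its row or column. Extend the kept edges to a perfect matching of $[K']^2$, giving the added edges level $0$. For each matched edge $(x,y)$ of level $k$, put $k$ units on $(x,y)$ and on $(K'+x,K'+y)$. Put $n-k$ units on $(x,K'+y)$ and on $(K'+x,y)$. If $K$ is odd, put $n$ units on $(K,K)$.

By Markov's inequality, in either case a planted arm is kept with probability at least $1/2$. So at least $\theta|U|/2$ arms are kept in expectation.

**The losses.** Arms outside $U$ have constant loss $1/2$. Given $\kappa$, the loss vectors are independent across arms and rounds. In both constructions below, test arm $i$ has mean loss vector
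$$\tfrac12u_n+\tfrac16(\rho_i-\varepsilon w_{i,\kappa_i}),\qquad w_{i,0}=0,$$
where $\langle\rho_i,u_k\rangle=\varepsilon/2$ and $\langle w_{i,k},u_k\rangle=1$ for $k\in S_i$. Averaged over $\kappa$, the expected loss of $a^\kappa$ per round is therefore at most
$$M/2-\varepsilon\theta|U|/24. \tag{4}$$

Let $\bar R$ be the regret averaged over $\kappa$, and let $\mathbb E$ include this average. Let $\mathbb P_{i,k}$ be the joint law of the player's history and $(\kappa_j)_{j\ne i}$ given $\kappa_i=k$. Write $\mathbb E_{i,k}$ for its expectation.

**Lemma B.1.** *Suppose that $h_i^2|S_i|\ge\Lambda^2$ for all $i\in U$, and that $0<\varepsilon\le\frac{\Lambda}{320}\sqrt{d/(KT)}$. For $i\in U$ and $k\in S_i$, let $N_{i,k}\in[0,T]$ be functions of the player's actions with $\sum_{i,k}N_{i,k}\le4KT$. Assume that*
$$6\bar R\ge\frac{\varepsilon\theta|U|T}4+\frac\varepsilon2\sum_{i,k}\mathbb EN_{i,k}-\varepsilon\,\mathbb E\sum_{i\text{ planted}}N_{i,\kappa_i}, \tag{5}$$
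$$\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,k})\le\frac{40\varepsilon^2}{h_i^2}\,\mathbb E_{i,0}N_{i,k}+\frac1{128}\qquad(i\in U,\ k\in S_i). \tag{6}$$
*Then $\bar R\ge\varepsilon KT/1152$.*

*Proof.* Since $\Pr(\kappa_i=0)\ge1/2$, we have $\mathbb E_{i,0}X\le2\mathbb EX$ for every $X\ge0$. Pinsker's inequality and (6) give
$$\mathbb E_{i,k}N_{i,k}\le2\mathbb EN_{i,k}+\frac{T\varepsilon}{h_i}\sqrt{40\,\mathbb EN_{i,k}}+\frac T{16}.$$
Multiply by $\theta/|S_i|$ and sum over $i$ and $k$. Applying Cauchy–Schwarz over $k$ and then over $i$, we get
$$\mathbb E\sum_{i\text{ planted}}N_{i,\kappa_i}\le\frac12\sum_{i,k}\mathbb EN_{i,k}+\frac{\theta T\varepsilon}{\Lambda}\sqrt{160K|U|T}+\frac{\theta|U|T}{16}.$$
The middle term is at most $\theta|U|T/8$, by the bound on $\varepsilon$ and $d\le9|U|$. Substituting into (5) gives $6\bar R\ge\varepsilon\theta|U|T/16\ge\varepsilon KT/192$. ∎

### B.2 Proof of Theorem 3.1

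We may assume that the limit inferior is finite. Take a sequence of horizons attaining it, with algorithms whose worst-case regret is at most $R_q^*(\mathcal A,T)+1=O(\sqrt T)$.

Let $P^{(T)}_{i,k}$ be the orthogonal projector on the row space of the corresponding $H_{i,k}$. Along a subsequence, all these projectors converge to projectors on subspaces $V_{i,k}$ of dimension at most $q$. Asymptotic notation below refers to this subsequence, with everything except $T$ fixed.

**The instance.** Apply Lemma A.2(a) to the limiting subspaces of each test arm. This gives $S_i$, $w_{i,k}$, $\beta_{i,k}$, $z_i$ and $h_i$, none of which depends on $T$. Set
$$\Lambda^2=\max\{n^2,\ 2^{-21}n^{1+\gamma_q}/q\},\qquad\varepsilon=\frac\Lambda{320}\sqrt{\frac d{KT}}.$$

Call the levels outside $S_i\cup\{0\}$ *penalized*. Define $\rho_i$ through its prefix sums: $\langle\rho_i,u_l\rangle$ equals $\varepsilon/2$ for $l\in S_i$ and equals $1$ for penalized $l$. For large $T$, we have $\rho_i\in[-1,1]^n$.

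In each round, draw $(\xi_0,\xi)\in[-1,1]^{1+n}$ from $F_v$ with $v=(0,\varepsilon w_{i,\kappa_i})$. Give arm $i$ the loss vector
$$\tfrac12u_n+\tfrac16(\rho_i+\xi_0z_i+\xi)\in[0,1]^n.$$
Its mean has the form required in B.1.

**Verifying (5).** Let $N_{i,k}$ count the rounds with $a_i(t)=k$. Levels in $S_i$ exceed $n/2$, so $\sum_{i\in U}\sum_{k\in S_i}N_{i,k}\le2KT$. Let $Y$ count the pairs $(t,i)$ for which test arm $i$ is at a penalized level.

For large $T$, every penalized $l$ satisfies $\langle\rho_i-\varepsilon w_{i,\kappa_i},u_l\rangle\ge1/2$. For $l\in S_i$, this inner product equals $\varepsilon/2-\varepsilon\mathbf 1[l=\kappa_i]$. Together with (4), this proves (5) with an extra term $\mathbb EY/2$ on its right side. Both $\bar R$ and $\varepsilon T$ are $O(\sqrt T)$, so it follows that
$$\mathbb EY=O(\sqrt T).$$

**Verifying (6).** Fix $i$ and $k\in S_i$, and drop the index $i$ from the vectors and projectors. The feedback at level $l$ is a fixed function of $\Pi_l(\xi_0,\xi)=P_l^{(T)}(\xi_0z+\xi)$. Apply Lemma A.3 with $v=(0,\varepsilon w_k)$ and the following choices of $v'$, each of which satisfies $\Pi_lv'=\Pi_lv$.

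- For $l\in S_i\setminus\{k\}$, take $v'=\varepsilon(0,P_l^{(T)}w_k)$. Since $w_k\perp V_{i,l}$, we have $\|v'\|^2=o(\varepsilon^2)$.
- For $l=k$, take $v'=\varepsilon(\beta_k,P_k^{(T)}(w_k-\beta_kz))$. Since $w_k-\beta_kz\perp V_{i,k}$, we have $\|v'\|^2\le\varepsilon^2/h_i^2+o(\varepsilon^2)$.
- For penalized $l$, take $v'=v$, so that $\|v'\|^2=O(\varepsilon^2)$.

Level $0$ gives no feedback, and the other arms have the same conditional laws under both measures. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,k})\le\frac{40\varepsilon^2}{h_i^2}\mathbb E_{i,0}N_{i,k}+o(\varepsilon^2T)+O(\varepsilon^2\,\mathbb E_{i,0}Y).$$
The last two terms tend to zero, because $\varepsilon^2T$ is constant and $\mathbb E_{i,0}Y\le2\mathbb EY$. Thus (6) holds for large $T$.

Lemma B.1 now gives $\bar R\ge c\Lambda\sqrt{KdT}$. Substituting $M=Kn$ proves the theorem. ∎

### B.3 Proof of Theorem 3.2

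Fix an integer $1\le b\le n/4$. For every test arm, let $S_i=S$ be the set of multiples of $b$ in $(n/2,n]$. Then $|S|\ge n/(4b)$. Define $w_k$ by
$$\langle w_k,u_l\rangle=\max\{0,\ 1-|l-k|/b\}.$$
As functions of $l$, these tents vanish for $l\le n/4$ and sum to at most one. Also $\|w_k\|_\infty\le1/b$. Set
$$h_i=\frac n2,\qquad\Lambda^2=\frac{n^3}{16b},\qquad\varepsilon=\min\Big\{\frac b4,\ \frac\Lambda{320}\sqrt{\frac d{KT}}\Big\},\qquad\rho=\frac\varepsilon2\sum_{k\in S}w_k.$$

Draw a scalar $\xi$ uniformly from $[-1,1]$, independently for each test arm and round. With $w_0=0$, give arm $i$ the loss vector
$$\tfrac12u_n+\tfrac16\big(\rho+\xi u_n-2\varepsilon(1-|\xi|)w_{\kappa_i}\big).$$
Each of the three inner terms lies in $[-1,1]^n$, so the losses lie in $[0,1]$. The mean has the form required in B.1.

Define $N_{i,k}=\sum_t\langle w_k,u_{a_i(t)}\rangle$. At most $4K$ arms have level above $n/4$ in any round, so $\sum_{i,k}N_{i,k}\le4KT$. Inequality (5) follows directly from (4).

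When $\kappa_i=k$, observing the average at level $l\ge1$ is equivalent to observing $\xi-v(1-|\xi|)$, where
$$v=2\varepsilon\langle w_k,u_l\rangle/l\le8\varepsilon\langle w_k,u_l\rangle/n\le1/2.$$
This variable has density $1/(2-2v)$ on $[-1,-v]$ and density $1/(2+2v)$ on $[-v,1]$. The divergence from the uniform law to this law is
$$\frac{1-v}2\log(1-v)+\frac{1+v}2\log(1+v)\le v^2\le\frac{64\varepsilon^2}{n^2}\langle w_k,u_l\rangle.$$
The chain rule gives (6).

Put $b_*=n(d/(KT))^{1/3}$. Lemma B.1 yields
$$\bar R\ge cKT\min\Big\{b,\ \sqrt{b_*^3/b}\Big\}.$$
If $b_*<1$, take $b=1$, which gives $c\sqrt{MTdn^2}$. Otherwise take $b=\lfloor\min\{b_*,n/4\}\rfloor$, which gives $c\min\{M(d/K)^{1/3}T^{2/3},MT\}$. ∎

### B.4 Proof of Theorem 3.3

Let $\Phi=\max_{x\in\mathcal X}\sum_e r_e\sqrt{x_e}$. Every block is used by some action, and the derivative of $-\sqrt x$ diverges at zero. Hence all $x_e(t)$ are positive, and $\hat y(t)$ is conditionally unbiased.

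**Penalty and stability.** The follow-the-regularized-leader inequality (Lattimore and Szepesvári, 2020, Chapter 28) states that, for every $x^*\in\mathcal X$,
$$\sum_t\langle\hat y(t),x(t)-x^*\rangle\le\frac{\psi(x^*)-\min_{\mathcal X}\psi}\eta+\sum_t\Big[\langle\hat y(t),x(t)-x(t+1)\rangle-\frac{B_\psi(x(t+1),x(t))}\eta\Big].$$
Here the Bregman divergence is $B_\psi(x',x)=\sum_e r_e(\sqrt{x_e}-\sqrt{x'_e})^2/\sqrt{x_e}$. The first term on the right is at most $2\Phi/\eta$.

Fix a round and write $\delta_e=\sqrt{x_e(t)}-\sqrt{x_e(t+1)}$. We have $x_e(t)-x_e(t+1)\le2\sqrt{x_e(t)}\,\delta_e$ and $\hat y_e(t)\ge0$. Suppressing $t$, the contribution of block $e$ to the bracket is at most
$$2\hat y_e\sqrt{x_e}\,\delta_e-\frac{r_e\delta_e^2}{\eta\sqrt{x_e}}\le\frac{\eta\,\hat y_e^2\,x_e^{3/2}}{r_e}.$$
Its conditional expectation is at most $\eta r_e\sqrt{x_e}$. Therefore
$$R_T\le2\Phi/\eta+\eta T\Phi=2\sqrt{2T}\,\Phi.$$

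**Bounding $\Phi$.** Write $x=\mathbb E\phi(a)$ for a random action $a$. Let $\pi_{i,p}$ be the probability that $2^{p-1}\le a_i<2^p$. Then $\sum_{i,p}2^p\pi_{i,p}\le2M$.

Fix $(i,p,s)$. There are at most $2^{\lambda_s}$ blocks of this type, each of length less than $2^{p-\lambda_{s-1}}$. Their coordinates $x_e$ sum to at most $\pi_{i,p}$. Such blocks exist only if $\lambda_{s-1}<p$, and in that case (1) gives
$$\lambda_s-2\lambda_{s-1}\le\omega+2-s\le p(\gamma_q-1)+3-s.$$
By Cauchy–Schwarz, they contribute at most $2^{(3-s)/2}\sqrt{2^p\pi_{i,p}}\;2^{p\gamma_q/2}$ to $\sum_e r_e\sqrt{x_e}$.

We have $\sum_{s\ge1}2^{(3-s)/2}<7$ and $\sum_{p:\,2^{p-1}\le n_i}2^{p\gamma_q}\le8n_i^{\gamma_q}$. A second application of Cauchy–Schwarz gives
$$\Phi\le7\sqrt{2M}\sqrt{8\sum\nolimits_i n_i^{\gamma_q}}=28\sqrt{M\sum\nolimits_i n_i^{\gamma_q}}.$$
Since $56\sqrt2<80$, the theorem follows. ∎

## Appendix C. Proofs of Theorems in Section 4

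### C.1 Proof of Theorem 4.1

**The action set.** Use arms $1,\dots,d_0$, a filler arm $0$, and one tag arm for each pair $(i,k)\in[d_0]\times A_0$. Action $a^*$ plays the filler $n$ times. Action $a^{i,k}$ plays arm $i$ at level $k$, the filler $n-k$ times, and its own tag once. There are no other actions, so $M=n+1$.

**The instance.** Given the algorithm, apply Lemma A.2(b) to the row spaces of each arm $i\in[d_0]$. This gives $S_i$, $w_{i,k}$, $z_{i,k}$ and $h_i$, none of which depends on $\Delta$.

The filler has constant loss $1/2$. Tag $(i,k)$ has constant loss $\Delta$ if $k\in S_i$, and constant loss $1$ otherwise. Arm $i\in[d_0]$ has loss vector $(u_n+\xi)/2$, where $\xi\sim F_0$ on $[-1,1]^n$.

This instance belongs to the stochastic regime. Its unique optimal action is $a^*$, and $\Delta_i=\Delta$ for $i\in[d_0]$. Let $N_{i,k}$ count the plays of $a^{i,k}$, and let $Y$ count the plays of actions with tag loss $1$. Then
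$$R_T=\Delta\sum_i\sum_{k\in S_i}\mathbb EN_{i,k}+\mathbb EY. \tag{7}$$

**The alternatives.** Fix $i$ and $k\in S_i$. Change the noise law of arm $i$ to $F_v$ with $v=4\Delta w_{i,k}$. For small $\Delta$, this is a valid adversary.

Under this alternative, $a^{i,k}$ is better than $a^*$ by $\Delta$. The other actions with tag loss $\Delta$ keep their means. For small $\Delta$, the actions with tag loss $1$ remain worse than $a^*$. So every action other than $a^{i,k}$ has gap at least $\Delta$.

Let $\mathbb P$ and $\mathbb Q$ be the laws of the history under the instance and the alternative. The regret is $O(T^\alpha)$ under both, so Markov's inequality gives
$$\mathbb P(N_{i,k}\ge T/2)+\mathbb Q(N_{i,k}<T/2)=O(T^{\alpha-1}).$$
By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$.

We bound this divergence with the chain rule and Lemma A.3. Take $v'=4\Delta z_{i,k}$ at level $k$, $v'=0$ at the other levels of $S_i$, and $v'=v$ elsewhere. We obtain
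$$(1-\alpha)\log T-O(1)\le\mathrm{KL}(\mathbb P\|\mathbb Q)\le640\Delta^2\Big(\frac{\mathbb EN_{i,k}}{h_i^2}+\|w_{i,k}\|_2^2\,\mathbb EY\Big).$$

**Summing the bounds.** Multiply by $h_i^2/(640\Delta)$ and sum over $i\in[d_0]$ and $k\in S_i$. Take $\Delta$ small enough that $\Delta\sum_{i,k}h_i^2\|w_{i,k}\|_2^2\le1$. By (7), the resulting right side is then at most $R_T$. Hence
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{1-\alpha}{640\Delta}\sum_i h_i^2|S_i|\ge\frac{c(1-\alpha)\,d_0\,n^{1+1/q}}{q^2\Delta}.$$
Since $M\sigma_i^2\le(n+1)/4\le n$, the theorem follows. ∎

### C.2 Proof of Theorem 4.2

We use the following guarantee.

**Fact C.1** (Tsuchiya, Ito and Honda, 2023). *Consider a binary semi-bandit with losses in $[0,1]$. Suppose it has $d'$ arms, each used by some action, and all actions have size $m'$. LBINFV with least-squares predictions has adversarial regret $O(\sqrt{d'L^*\log T}+d'\log T+d'^2)$. If the loss vectors are i.i.d. across rounds and the optimal action $x^*$ is unique, then*
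$$\limsup_{T\to\infty}\frac{R_T}{\log T}=O\Big(d'+\sum_{j:\,x_j^*=0}\frac{m'\sigma_j'^2}{\Delta_j'}\Big).$$
*Here $\sigma_j'^2$ is the variance of arm $j$, and $\Delta'_j$ is the smallest gap of an action containing it. Coordinates of the loss vector may be dependent.*

Our binary representation is injective and preserves the loss of every action. Its feedback can be computed from the $q$ sums. It remains to bound the quantities in Fact C.1.

**Sizes.** A level $k$ with $p$ digits uses at most $q2^p\le2qk$ binary arms, so $m'\le2qM$. For fixed $(i,p)$, the values $\lambda_s$ increase strictly until they reach $p$. There are therefore at most $2^{p+1}$ blocks with this $(i,p)$, each with $2^p$ copies. Padding to the largest action size at most doubles the number of arms. Thus $d'=O(W)$, which proves the adversarial bound.

**Variances.** In the stochastic regime, each copy of block $e=(i,p,s,\cdot)$ has variance $r_e\sigma_i^2/4^p$. By (2), the variances of all copies belonging to arm $i$ sum to at most
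$$\sigma_i^2\sum_{p,s}2^{\lambda_s-\lambda_{s-1}}\le2q\sigma_i^2\sum_{p:\,2^{p-1}\le n_i}2^{p/q}=O\big(q^2n_i^{1/q}\sigma_i^2\big).$$
The last step uses $1-2^{-1/q}\ge1/(2q)$. The padding arms have variance zero.

**Gaps.** Consider a block of arm $i$ that $a^*$ does not use. It occurs only in suboptimal actions with $a_i\ge1$, so each of its copies has gap at least $\Delta_i$.

Substituting these three bounds into Fact C.1 completes the proof. ∎
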